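\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\xf}{x^{\mathrm{feas}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\textbf{Penalty Decomposition for Sparse Mean-Variance Portfolios:\\
A Short Convergence Proof and a Counterexample}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalty decomposition is an inexpensive way to select a mean-variance portfolio with a
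prescribed maximum number of assets. The main theorem of Mousavi and Michailidis states that
their version of the method (i) has a feasible accumulation point and (ii) that this point is a
local minimizer. Part (ii) is false as stated, as we show with a three-asset example, so the
theorem has no proof at full strength. We give a short proof of part (i) in full and of a
corrected part (ii). The correction excludes one degenerate case, which cannot occur unless the
linear term of the objective lies on one of finitely many hyperplanes. The proof consists of one
norm inequality and the observation that the penalty cancels when both blocks move in the same
direction. It uses no multipliers, constraint qualifications, compact level sets or formulas
for the iterates. Finally, we show that both parts hold for all data once the restart step of
the algorithm is replaced by a projected gradient step.
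\end{abstract}

\section{Introduction}

An investor who trades risk against return usually also wants to hold few assets. With a
covariance matrix $A\succeq0$, a return vector $\mu\in\R^n$, a weight $\tau$ and a limit
$k\in[n]$ on the number of holdings, this leads to the cardinality-constrained mean-variance
(CCMV) problem
\begin{equation}\label{pr}
\min_{x\in\R^n}\ f(x):=x^TAx-\tau\mu^Tx
\qquad\text{subject to}\qquad e^Tx=1,\quad x\ge0,\quad \|x\|_0\le k .
\end{equation}

The penalty decomposition method of Lu and Zhang \cite{LZ} puts the cardinality constraint on a
copy of the variable, penalizes the distance between the two copies, and applies block
coordinate descent (BCD). Assuming a compact level set and Robinson's constraint qualification,
they prove that accumulation points satisfy the KKT conditions on \emph{one} set of $k$ indices
containing the support. For convex data they deduce local optimality when the support has
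exactly $k$ elements. For smaller supports, the one-set condition is known to be weaker than
the basic feasibility of \cite{BE,BH}, which involves \emph{all} such sets; see Lapucci, Levato
and Sciandrone \cite[Example 2.1]{LLS} and the discussions in \cite{BM,MKBK}. Kanzow and Lapucci
\cite{KL} treat general constraints through limiting normal cones and obtain M-stationarity,
which here is again a one-set condition.

Mousavi and Michailidis \cite{MM} adapt the method to \eqref{pr} under the name CCMV-PD. Their
main result \cite[Theorem 2.2]{MM} assumes $\tau\in\R$, $A\succeq0$ and an initial penalty
$\rho^{(0)}\ge\lambda_{\max}(A)+1$. It claims that (i) a subsequence of the iterates converges
to a pair $(x^*,x^*)$ with $x^*$ nonnegative and supported on $k$ indices, and that (ii) $x^*$
is a local minimizer of \eqref{pr}. Nothing is assumed about the size of the support.

This paper simplifies the proof of that result as far as the result is true. Claim (ii) fails
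for an explicit positive definite instance, whatever the penalty parameters and the accuracy of
the inner loop (Proposition~\ref{prop}). Theorem~\ref{thm:main} proves claim (i) in full,
together with the KKT conclusion of \cite{MM}. It also proves claim (ii) outside a degenerate
case, and hence for every $A\succeq 0$ and almost every $\tau\mu$. Its proof, with both lemmas,
takes about a page (Sections~\ref{a1}--\ref{a3}) and relies on no earlier result.
Theorem~\ref{thm:fix} obtains both claims without exception by changing one step of the
algorithm.

\medskip
\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector and $e$ for the
sum of these vectors. The support of $x$ is $\supp x=\{i: x_i\ne0\}$, and $\|x\|_0=|\supp x|$.
For $\Lc\subseteq[n]$, the vector $x_\Lc$ agrees with $x$ on $\Lc$ and is zero elsewhere. The
simplex is $\Delta=\{x\ge0: e^Tx=1\}$, and its faces are
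$\Delta_\Lc=\{x\in\Delta:\supp x\subseteq\Lc\}$.

\section{The Penalty Decomposition Algorithm and Its Convergence}

We recall the algorithm, state the convergence results, and compare the argument with earlier
ones. All proofs are in the Appendix.

\subsection{The CCMV-PD Algorithm}

The feasible set of \eqref{pr} is $\Fc=\Xc\cap\Yc$, where
\[
\Xc:=\{x\in\R^n: e^Tx=1\},\qquad \Yc:=\{y\in\R^n: y\ge0,\ \|y\|_0\le k\}
\]
are closed sets. For increasing values of $\rho$, the method of \cite{MM} applies BCD on
$\Xc\times\Yc$ to
\[
q_\rho(x,y):=f(x)+\rho\|x-y\|_2^2 .
\]

\begin{algorithm}[H]
\caption{CCMV-PD \cite{MM}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\zeta>1$, $\rho^{(0)}>0$, $y_0^{(0)}\in\Yc$, $\xf\in\Fc$ and
$\Upsilon\ge\max\{f(\xf),\min_{x\in\Xc}q_{\rho^{(0)}}(x,y_0^{(0)})\}$.
For $j=0,1,\dots$, perform Steps 2--4.
\STATE With $\rho=\rho^{(j)}$ and $y_0=y_0^{(j)}$, run the BCD sweeps
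\[
x_{l+1}\in\Argmin_{x\in\Xc}q_\rho(x,y_l),\qquad y_{l+1}\in\Argmin_{y\in\Yc}q_\rho(x_{l+1},y),
\]
and call the output $(x^{(j)},y^{(j)})$.
\STATE Put $\rho^{(j+1)}=\zeta\rho^{(j)}$.
\STATE Put $y_0^{(j+1)}=y^{(j)}$ if $\min_{x\in\Xc}q_{\rho^{(j+1)}}(x,y^{(j)})\le\Upsilon$, and
$y_0^{(j+1)}=\xf$ otherwise.
\end{algorithmic}
\end{algorithm}

The results are asymptotic, so the outer loop is never stopped. The inner loop is treated in two
ways in \cite{MM}. The pseudocode stops it when the relative change of the iterates is at most a
tolerance $\epsilon_I$, while the convergence proof takes its output to be a saddle point. The
following definition covers both.

\begin{definition}
A pair $(x,y)\in\Xc\times\Yc$ is a \emph{saddle point} of $q_\rho$ if $x$ minimizes
$q_\rho(\cdot,y)$ on $\Xc$ and $y$ minimizes $q_\rho(x,\cdot)$ on $\Yc$. A \emph{run} is a
sequence $\{(x^{(j)},y^{(j)})\}$ produced by Algorithm~\ref{alg}, where Step 2 may output any
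iterate $(x_l,y_l)$ with $l\ge1$ or any accumulation point of these iterates. The run is
\emph{exact} if each $(x^{(j)},y^{(j)})$ is a saddle point of $q_{\rho^{(j)}}$.
\end{definition}

Exact runs always exist (Section~\ref{a6}). Since BCD never increases $q_\rho$, every run
satisfies
\begin{equation}\label{eq:ups}
q^{(j)}:=q_{\rho^{(j)}}(x^{(j)},y^{(j)})\ \le\ \min_{x\in\Xc}q_{\rho^{(j)}}(x,y_0^{(j)})\ \le\ \Upsilon .
\end{equation}
The last inequality comes from Steps 1 and 4; after a restart, use $q_\rho(\xf,\xf)=f(\xf)$.

\subsection{Convergence Analysis}

The first lemma says that the constraints themselves keep the iterates bounded.

\begin{lemma}\label{lem:bound}
Let $x\in\Xc$, $y\in\Yc$, $\rho>0$, $\delta=\|x-y\|_1$ and $c=\|\tau\mu\|_\infty$. Then
\[
\|x\|_1\le1+2\delta\qquad\text{and}\qquad \rho\delta^2/n\le q_\rho(x,y)+c(1+2\delta).
\]
\end{lemma}

The second gives an optimality condition in which $\rho$ does not appear, so that it passes
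directly to the limit.

\begin{lemma}\label{lem:dir}
Let $(x,y)$ be a saddle point of $q_\rho$ and $S=\supp y$. Then $\nabla f(x)^Th\ge0$ whenever
\begin{equation}\label{eq:h}
e^Th=0,\qquad h_i\ge0\ \text{ for } i\notin S,\qquad |S\cup\supp h|\le k .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\tau\in\R$, $k\in[n]$, $A\succeq0$ and $\rho^{(0)}>0$.
\begin{itemize}
\item[(i)] Every run is bounded and satisfies $x^{(j)}-y^{(j)}\to0$. Hence it has accumulation
points, and each of them is a pair $(x^*,x^*)$ with $x^*\in\Delta_\Lc$ for some
$\Lc\subseteq[n]$ with $|\Lc|=k$.
\item[(ii)] If the run is exact, $\Lc$ can be chosen so that $x^*$ minimizes $f$ on
$\Delta_\Lc$ and so that $x^*$ is a local minimizer of \eqref{pr}, except possibly when
\begin{equation}\label{eq:deg}
\|x^*\|_0<k\quad\text{and the entries of $\nabla f(x^*)$ indexed by $\Lc$ are all equal.}
\end{equation}
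\item[(iii)] There is a union $\mathcal E$ of at most $k\binom nk$ affine hyperplanes in $\R^n$,
depending only on $A$ and $k$, with the following property. If $\tau\mu\notin\mathcal E$, then
$x^*$ is a local minimizer of \eqref{pr} for every accumulation point of every exact run.
\end{itemize}
\end{theorem}

Minimality on $\Delta_\Lc$ is the KKT system (14) of \cite{MM}: with $g=\nabla f(x^*)$, the
multipliers there are $\beta=-g^Tx^*$, $\lambda=(g+\beta e)_\Lc$ and $w=\lambda-g-\beta e$.
Condition \eqref{eq:deg} is a failure of strict complementarity on this face.

The exceptional case cannot be removed for Algorithm~\ref{alg}, as Section~\ref{sec:ex} shows.
It can be removed by changing the restart. Let
\begin{equation}\label{eq:fix}
y_0^{(j+1)}\in\Argmin_{v\in\Fc}\ m_j(v),\qquad
m_j(v):=f(x^{(j)})+\nabla f(x^{(j)})^T(v-x^{(j)})+\rho^{(0)}\|v-x^{(j)}\|_2^2 .
\end{equation}
This is a projection of $x^{(j)}-\nabla f(x^{(j)})/(2\rho^{(0)})$ onto $\Fc$. It is computed by
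keeping the $k$ largest entries and projecting them onto the simplex \cite[Theorem 1]{KBCK}.

\begin{theorem}\label{thm:fix}
Let $\tau\in\R$, $k\in[n]$, $A\succeq0$ and $\rho^{(0)}\ge\lambda_{\max}(A)+1$, and replace
Step 4 of Algorithm~\ref{alg} by \eqref{eq:fix}. Then every run, exact or not, satisfies
Theorem~\ref{thm:main}(i), and $x^*$ is a local minimizer of \eqref{pr} for each of its
accumulation points $(x^*,x^*)$.
\end{theorem}

The idea of this repair is not ours. Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev \cite{MKBK}
safeguard a different penalty decomposition scheme by a feasible projected gradient step, and
the passage from projection stationarity to basic feasibility, which ends our proof, is due to
\cite{BE,BH}. Theorem~\ref{thm:fix} shows that for CCMV-PD no acceptance tests are needed.

\subsection{A Comparison to Earlier Proofs}

The proof of Theorem~\ref{thm:main} departs from earlier ones at three points.
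\begin{itemize}
\item[(i)] \emph{Boundedness and feasibility.} The bound \eqref{eq:ups} is due to \cite{LZ},
where it is combined with compactness of $\{f\le\Upsilon\}$. That set can be unbounded when $A$
is singular; take $A=0$. The proof in \cite{MM} adds a separate argument by contradiction, which
rescales the explicit solution of the $x$-subproblem, and it uses $A\succ0$ to obtain $x^*=y^*$.
Lemma~\ref{lem:bound} replaces all of this and covers every $A\succeq0$.

\item[(ii)] \emph{Stationarity.} In \cite{LZ,MM}, multipliers are read off from the
thresholding formula and shown to be bounded by a second normalization argument, based on
Robinson's condition. The analysis in \cite{KL} uses sequential stationarity and a regularity
condition on normal cones instead. Lemma~\ref{lem:dir} needs none of these. Adding the
first-order conditions of the two blocks is a standard device, used in \cite[Section 4.1]{LZ}
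for the subproblem with $\rho$ fixed. The simplification comes from using the \emph{same}
direction in both blocks, which eliminates $\rho$.

\item[(iii)] \emph{Local optimality.} The proof in \cite{MM} ends by quoting a sufficient
condition of Lu and Zhang. That condition \cite[Theorem 2.3]{LZ} requires the KKT system for
every $k$-set containing $\supp x^*$, whereas only one such set has been treated. This is the
step that fails. We argue directly by the size of the support. The case $\|x^*\|_0=k$ is as in
\cite{LZ}, and support-size conditions for basic feasibility also appear in \cite{LLS}.
\end{itemize}

\section{A Counterexample}\label{sec:ex}

A point that is stationary on one face need not be a local minimizer, but to refute claim (ii)
the algorithm must actually be attracted to such a point. Take $n=3$, $k=2$, $\tau=1$ and
\begin{equation}\label{eq:data}
A=\begin{pmatrix}1&1&1\\1&2&-1\\1&-1&6\end{pmatrix},\qquad
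\mu=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
y_0^{(0)}=\xf=\begin{pmatrix}1/2\\1/2\\0\end{pmatrix}.
\end{equation}
Here $x^TAx=(e^Tx)^2+(x_2-2x_3)^2+x_3^2$, so $A\succ0$.

\begin{proposition}\label{prop}
For the data \eqref{eq:data}, take any $\rho^{(0)}\ge\lambda_{\max}(A)+1$, any $\zeta>1$ and any
admissible $\Upsilon$. No accumulation point of any run of Algorithm~\ref{alg}, exact or not,
gives a local minimizer of \eqref{pr}. The exact run is
\begin{equation}\label{eq:run}
x^{(j)}=(1-6\theta_j,\,4\theta_j,\,2\theta_j),\qquad y^{(j)}=(1-6\theta_j,\,4\theta_j,\,0),
\qquad \theta_j=\frac1{4(1+\rho^{(j)})} .
\end{equation}
It converges to $(e_1,e_1)$, although
$f(1-\varepsilon,0,\varepsilon)=f(e_1)-\varepsilon+5\varepsilon^2$.
\end{proposition}

Buying the third asset would improve on $e_1$. In \eqref{eq:run}, however, the second asset
always has twice the weight of the third. It therefore keeps the last free position, even
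though its own weight tends to zero. No ties occur in the thresholding.

\section{Conclusion}

The convergence theory of CCMV-PD reduces to two elementary facts. The budget and sign
constraints bound $\|x\|_1$ in terms of $\|x-y\|_1$, and the penalty is unchanged when $x$ and
$y$ move together. These facts give the first claim of \cite[Theorem 2.2]{MM} in full, and the
second claim for exact runs and almost all linear terms. The second claim is false in general.
It becomes true for all data, and for inexact inner loops, after the modification
\eqref{eq:fix}.

\begin{thebibliography}{9}

\bibitem{BE} A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality
conditions and algorithms. \emph{SIAM J. Optim.} 23 (2013), 1480--1509.

\bibitem{BH} A. Beck and N. Hallak. On the minimization over sparse symmetric sets: projections,
optimality conditions, and algorithms. \emph{Math. Oper. Res.} 41 (2016), 196--223.

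\bibitem{BM} E. G. Birgin and J. M. Mart\'inez. A telescopic method with guaranteed
B-stationarity for partitioned cardinality and complementarity constraints. arXiv:2611.00897
(2026).

\bibitem{KL} C. Kanzow and M. Lapucci. Inexact penalty decomposition methods for optimization
problems with geometric constraints. \emph{Comput. Optim. Appl.} (2023). arXiv:2210.05379.

\bibitem{KBCK} A. Kyrillidis, S. Becker, V. Cevher and C. Koch. Sparse projections onto the
simplex. \emph{Proc. ICML} (2013). arXiv:1206.1529.

\bibitem{LLS} M. Lapucci, T. Levato and M. Sciandrone. Convergent inexact penalty decomposition
methods for cardinality-constrained problems. \emph{J. Optim. Theory Appl.} 188 (2021),
473--496.

\bibitem{LZ} Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods.
\emph{SIAM J. Optim.} 23 (2013), 2448--2478. Numbering as in arXiv:1205.2334.

\bibitem{MKBK} A. Mousavi, M. Kimiaei, S. Babaie-Kafaki and V. Kungurtsev. A safeguarded
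quasi-Newton penalty decomposition method for minimization over sparse symmetric sets.
arXiv:2601.12383 (2026).

\bibitem{MM} A. Mousavi and G. Michailidis. Cardinality constrained mean-variance portfolios: a
penalty decomposition algorithm. arXiv:2309.16004 (2023).

\end{thebibliography}

\section{Appendix}

Throughout, $\delta_j=\|x^{(j)}-y^{(j)}\|_1$. We use the convexity of $f$ in the form
\begin{equation}\label{eq:cvx}
f(v)\ge f(x)+\nabla f(x)^T(v-x).
\end{equation}

\subsection{Proof of Lemma \ref{lem:bound}}\label{a1}

\begin{proof}
Since $y\ge0$ and $e^Tx=1$, we have $\|y\|_1=1+e^T(y-x)\le1+\delta$, and so
$\|x\|_1\le1+2\delta$. The second inequality follows from $f(x)\ge-c\|x\|_1$ and
$\|x-y\|_2^2\ge\delta^2/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}

\begin{proof}
By \eqref{eq:h}, $x+th\in\Xc$ and $y+th\in\Yc$ for all small $t>0$. Optimality in each block
gives
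\[
\nabla f(x)^Th+2\rho(x-y)^Th\ge0\qquad\text{and}\qquad 2\rho(y-x)^Th\ge0 .
\]
Add the two inequalities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{a3}

\begin{proof}
(i) Lemma~\ref{lem:bound} and \eqref{eq:ups} give
$\rho^{(j)}\delta_j^2/n\le\Upsilon+c(1+2\delta_j)$. As $\rho^{(j)}\to\infty$, this forces
$\delta_j\to0$, and then $\|x^{(j)}\|_1\le1+2\delta_j$ shows that the run is bounded. Since
$\Xc$ and $\Yc$ are closed, every accumulation point has $x^*=y^*\in\Fc$.

\medskip
(ii) Pass to a subsequence that converges to $(x^*,x^*)$ and on which $\supp y^{(j)}$ is a fixed
set $S$. Then $\supp x^*\subseteq S$. Choose $\Lc\supseteq S$ with $|\Lc|=k$, and put
$g=\nabla f(x^*)$. Letting $j\to\infty$ in Lemma~\ref{lem:dir}, we obtain $g^Th\ge0$ for every
$h$ satisfying \eqref{eq:h}. In particular,
\begin{equation}\label{eq:vi}
g^T(v-x^*)\ge0\qquad\text{for all } v\in\Delta\text{ with } |S\cup\supp v|\le k .
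\end{equation}
By \eqref{eq:cvx}, $x^*$ minimizes $f$ on $\Delta_\Lc$. There are three cases.
\begin{itemize}
\item If $\|x^*\|_0=k$, every feasible point near $x^*$ has support $\Lc$. So $x^*$ is a local
minimizer.
\item If $|S|<k$, then \eqref{eq:vi} applies to every vertex $v=e_i$. By linearity the
inequality holds on all of $\Delta$, so $x^*$ is even a global minimizer.
\item Otherwise $\|x^*\|_0<k$ and $S=\Lc$. For $i,m\in\Lc$, both directions $h=\pm(e_i-e_m)$
satisfy \eqref{eq:h}, so $g_i=g_m$. This is \eqref{eq:deg}.
\end{itemize}

(iii) Suppose \eqref{eq:deg} holds, and pick $i\in\Lc$ with $x^*_i=0$. Then $\tau\mu=2Ax^*-g$
belongs to
\[
\{\,2Ax+\beta e+w:\ x\in\Xc,\ \supp x\subseteq\Lc\setminus\{i\},\ \beta\in\R,\ w_\Lc=0\,\}.
\]
This set is empty if $k=1$. Otherwise it is an affine subspace of dimension at most
$(k-2)+1+(n-k)=n-1$, so it lies in a hyperplane. There are $k\binom nk$ pairs $(\Lc,i)$.
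\end{proof}

\subsection{Proof of Theorem \ref{thm:fix}}

\begin{proof}
Since $\rho^{(0)}\ge\lambda_{\max}(A)$, we have $f\le m_j$. The point $z=y_0^{(j+1)}$ lies in
$\Xc$, so the first inequality in \eqref{eq:ups} gives
\begin{equation}\label{eq:desc}
q^{(j+1)}\le q_{\rho^{(j+1)}}(z,z)=f(z)\le m_j(z)\le m_j(v)\qquad\text{for all } v\in\Fc .
\end{equation}
In particular $q^{(j+1)}\le\max_\Fc f$, and the proof of Theorem~\ref{thm:main}(i) applies with
this bound in place of $\Upsilon$.

Write $y^{(j)}=(e^Ty^{(j)})u$ with $u\in\Fc$, where $u$ is arbitrary if $y^{(j)}=0$. Then
$\|u-y^{(j)}\|_1=|1-e^Ty^{(j)}|\le\delta_j$, so $\|u-x^{(j)}\|_1\le2\delta_j$. The run is
bounded, hence $m_j(u)\le f(x^{(j)})+C\delta_j$ with $C$ independent of $j$. Taking $v=u$ in
\eqref{eq:desc},
\[
q^{(j+1)}\le q^{(j)}-\frac{\rho^{(j)}\delta_j^2}{n}+C\delta_j\le q^{(j)}+\frac{nC^2}{4\rho^{(j)}} .
\]
The last terms are summable, and $q^{(j)}\ge f(x^{(j)})$ is bounded below. Therefore $q^{(j)}$
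converges to some $\bar q$.

Let $x^{(j)}\to x^*$ along a subsequence, and put $g=\nabla f(x^*)$. Then $f(x^*)\le\bar q$, so
the limit of \eqref{eq:desc} along this subsequence yields
\[
0\le g^T(v-x^*)+\rho^{(0)}\|v-x^*\|_2^2\qquad\text{for all } v\in\Fc .
\]
If $v\in\Fc$ is close to $x^*$, then $\supp v\supseteq\supp x^*$, so $x^*+t(v-x^*)\in\Fc$ for
$0<t\le1$. Insert this point, divide by $t$ and let $t\to0$. We get $g^T(v-x^*)\ge0$, and
$f(v)\ge f(x^*)$ follows from \eqref{eq:cvx}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Every penalty parameter satisfies $\rho\ge\lambda_{\max}(A)+1\ge A_{33}+1=7$. Put
$\theta=1/(4(1+\rho))$ and
\begin{gather*}
X(s,t)=(1-5s-t,\ 5s-t,\ 2t),\qquad Y(s,t)=(1-5s-t,\ 5s-t,\ 0),\\
R_\rho=\{(s,t):\theta\le t\le s\le1/10\}.
\end{gather*}
The map $X$ parametrizes $\Xc$, and $f(X(s,t))=1+25(s-t)^2+4t^2-2t$. Also $\xf=Y(1/10,0)$.

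\medskip
\emph{The $y$-step.} For $(s,t)\in R_\rho$, the first entry of $X(s,t)$ is at least $2/5$, the
second is at least $4t$, and the third is $2t\in(0,1/5]$. All three are positive and the third
is strictly the smallest. Hence $Y(s,t)$ is the unique point of $\Yc$ nearest to $X(s,t)$.

\medskip
\emph{The $x$-step.} Up to an additive constant, $q_\rho(X(s',t'),Y(s,t))$ equals
\[
25(s'-t')^2+50\rho(s'-s)^2+2\rho(t'-t)^2+4(1+\rho)(t'-\theta)^2 .
\]
With $\omega=50\rho/(1+2\rho)\in[20,25]$, its unique minimizer in $(s',t')$ is given by
\begin{equation}\label{eq:step}
t'=\frac{\omega s+2\rho t+4(1+\rho)\theta}{\omega+2\rho+4(1+\rho)},\qquad
s'=\frac{t'+2\rho s}{1+2\rho}.
\end{equation}
If $(s,t)\in R_\rho$, then $t'$ is a weighted average of $s,t,\theta$, so $\theta\le t'\le s$.
The same bounds hold for $(s,t)=(1/10,0)$: the average is at most $s$, and
\[
t'=\frac{\omega/10+1}{\omega+6\rho+4}\ge\frac{3}{6\rho+29}\ge\frac1{4\rho+4}=\theta .
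\]
In both cases $s'$ lies between $t'$ and $s$, so $(s',t')\in R_\rho$.

\medskip
\emph{The run.} The sets $R_\rho$ are closed and grow with $\rho$. By induction, whether or not
restarts occur, each $(x^{(j)},y^{(j)})$ equals $(X(s,t),Y(s,t))$ for some
$(s,t)\in R_{\rho^{(j)}}$. By Theorem~\ref{thm:main}(i), every accumulation point has $x^*=y^*$,
so $x^*=(1-a,a,0)$ with $0\le a\le1/2$. If $a>0$, this is not a local minimizer, because
$f(1-a,a,0)=1+a^2$. If $a=0$, it is not one either, because
$f(1-\varepsilon,0,\varepsilon)=1-\varepsilon+5\varepsilon^2<f(e_1)$ for $0<\varepsilon<1/5$.

Finally, a saddle point has $(s',t')=(s,t)$ in \eqref{eq:step}. The second equation then gives
$s=t$ and the first gives $t=\theta$, which is \eqref{eq:run}.
\end{proof}

\subsection{Existence of Exact Runs}\label{a6}

We include the standard argument of \cite{LZ,MM} for completeness. Fix $\rho$. The values
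$q_\rho(x_l,y_l)$ are nonincreasing, so the BCD iterates are bounded by Lemma~\ref{lem:bound}.
Let $(\bar x,\bar y)\in\Xc\times\Yc$ be an accumulation point. By monotonicity, the whole
sequence of values converges to $q_\rho(\bar x,\bar y)$. For $x\in\Xc$, $y\in\Yc$ and $l\ge1$,
\[
q_\rho(x_{l+1},y_{l+1})\le q_\rho(x,y_l)\qquad\text{and}\qquad q_\rho(x_l,y_l)\le q_\rho(x_l,y).
\]
Taking limits along a subsequence converging to $(\bar x,\bar y)$ shows that it is a saddle
point. Choosing such a point as the output of Step 2 for every $j$ gives an exact run.

\end{document}
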